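\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mS}{\mathbb{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Finite convergence without genericity for homogeneous polynomial optimization on the unit sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we determine the pairs $(n,d)$ for which Lasserre's hierarchy has finite convergence on the unit sphere for \emph{every} form of degree $d$ in $n$ variables. They are the pairs with $n\le 3$ or $d\le 2$, together with $(4,3)$, $(5,3)$, $(6,3)$ and $(4,4)$. This shows exactly when genericity can be removed from a theorem of Huang (Optimization Letters, 2023). The counterexamples in odd degree are a cubic in seven variables and a quintic in four variables, and both are obstructed at a nonreal point of the sphere.
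\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
\min & f(x)\\
\mathit{s.t.} & x\in\mS^{n-1}:=\{x\in\mR^n:\|x\|=1\},
\end{array}\right.
\end{equation}
where $f$ is a real form of degree $d\ge1$. Its optimal value is denoted by $f_{\min}$. The relaxation of order $k$ in Lasserre's hierarchy \cite{Las01} computes the largest number $f_k$ such that $f-f_k$ agrees on $\mS^{n-1}$ with a sum of squares (SOS) of polynomials of degree at most $k$. The hierarchy has finite convergence if $f_k=f_{\min}$ for some $k$.

One always has $f_k\to f_{\min}$, and rates are given in \cite{FF,Blo}. Nie \cite{Nie} derived finite convergence from optimality conditions. For \eqref{pop}, his hypothesis is the second order sufficient condition (SOSC) at every global minimizer. Answering a question of Lasserre \cite{Lashom}, Huang \cite{Huang} proved that this hypothesis holds when $f$ is generic among forms of degree $d$. Halaseh, Magron and Skomra \cite{HMS} extended his result to products of spheres. Less is known about the remaining forms. Scheiderer \cite{Sch06} proved that every nonnegative polynomial on $\mS^2$ is an SOS, and Hildebrand \cite{Hil} gave a semidefinite description of the nonnegative cubics on $\mS^2$. Burgdorf, Scheiderer and Schweighofer \cite{BSS} obtained certificates for certain nonisolated minimizers, under a Hessian condition and a complete intersection hypothesis. Benoist \cite{Ben} proved that a nonnegative quartic polynomial in three variables is an SOS in every local ring. He also found a polynomial of degree ten for which this fails only at a pair of nonreal points.

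In this paper, we ask when the word ``generic'' can be deleted from Huang's finite convergence theorem. We prove that this is possible if and only if
\begin{equation}\label{list}
n\le3,\qquad\text{or}\qquad d\le2,\qquad\text{or}\qquad (n,d)\in\{(4,3),(5,3),(6,3),(4,4)\}.
\end{equation}
For even $d$, this follows quickly from \cite{Hilbert,Sch06,Ben}. Our contribution is the case of odd $d$, which does not seem to have been considered for $n\ge4$. The usual counterexamples are nonnegative forms that are not SOS, and they have no direct analogue in odd degree. On the positive side, a cubic can have degenerate and nonisolated minimizers, so the criteria of \cite{Nie,BSS} do not suffice. The threshold between six and seven variables comes from the nonreal singular points of the Zariski closure of the set of minimizers. Along the way we show that, for every $n$, the relaxation of order two is exact for a cubic whose Hessian on the sphere has rank at most two at some global minimizer.

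Section \ref{sec2} collects local criteria for sums of squares, and Section \ref{sec3} proves the classification.

\section{Preliminaries}\label{sec2}

Let $X$ be the real affine variety $x_1^2+\cdots+x_n^2=1$. The uniform measure is strictly feasible for the moment relaxations written in $\mR[X]$. Hence $f_k$ is attained and equals the moment bound, and finite convergence means that $f-f_{\min}$ is an SOS in $\mR[X]$.

More generally, let $Y$ be a smooth real affine variety and let $g\in\mR[Y]$ be nonnegative on $Y(\mR)$. Denote by $Z\subset Y(\mC)$ the Zariski closure of the real zeros of $g$. Real points are Zariski dense in each irreducible component of $Z$. Both $g$ and $dg$ vanish on $Z$, so the Hessian of $g$ at $z\in Z$ is a well defined quadratic form on the complex tangent space of $Y$. For $z\in Y(\mC)$, let $A$ be the localization of $\mR[Y]$ at the ideal of functions vanishing at $z$, and let $I\subset A$ be the ideal of $Z$. We say that $g$ is an \emph{SOS at $z$} if it is an SOS in $A$.

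A symmetric matrix over a ring is an SOS if it equals $G^TG$ for a rectangular matrix $G$. It is \emph{psd} (resp., \emph{totally positive}) if it is positive semidefinite (resp., definite) at every point of the real spectrum. We use Tarski's transfer principle without comment, and write $\mathbf 1$ for an identity matrix.

\begin{thm}[\cite{Sch06}, Theorem 2.8; \cite{Sch01}, Corollary 2.4, Theorems 4.8 and 2.5]\label{sch}
With the above notation, the following hold.
\begin{itemize}
\item[(i)] If $Y=X$ and $g$ is an SOS at every $z\in X(\mC)$, then $g$ is an SOS in $\mR[X]$.
\item[(ii)] A totally positive element of a local $\mR$-algebra is an SOS. In particular, $g$ is an SOS at every $z\notin Z$.
\item[(iii)] A psd element of a regular local $\mR$-algebra of dimension two is an SOS.
\item[(iv)] If $g$ is an SOS in $A/I^k$ for all $k$, then it is an SOS in $A$.
\end{itemize}
\end{thm}

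\begin{thm}[\cite{FRS}]\label{frs}
Let $\mathbb K$ be $\mR$ or $\mR((x))$. Every psd matrix over the univariate polynomial ring $\mathbb K[y]$ is an SOS.
\end{thm}

\begin{thm}[\cite{Ben}, Theorem 2.4]\label{ben}
A nonnegative polynomial of degree at most four on $\mR^3$ is an SOS at every point of $\mC^3$.
\end{thm}

The next four lemmas adapt known arguments to the forms we need.

\begin{lemma}\label{totpos}
A totally positive matrix over a local $\mR$-algebra is an SOS.
\end{lemma}

\begin{proof}
Let $M$ be such a matrix, of size $m$. The Positivstellensatz gives $s\det M=1+s'$ with $s,s'$ SOS. Put $a=s(\operatorname{tr}M)^{m-1}$. At each point of the real spectrum, the least eigenvalue of $M$ is at least $1/a$. For all but finitely many real $c\ge1$, the element $a+c$ has an inverse $e$ and $M_{11}-e^2$ is a unit. Then $M-e^2\mathbf 1$ is totally positive, and its first entry is a unit and an SOS by Theorem \ref{sch}(ii). Complete the square and apply induction to the Schur complement.
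\end{proof}

Part (i) of the following lemma uses the splitting argument of \cite[Lemma 2.2 and Proposition 3.3]{Ben}. Part (ii) is a local variant of \cite[Theorem 7.11]{BSS}.

\begin{lemma}\label{local}
The function $g$ is an SOS at $z\in Z$ in each of the following cases.
\begin{itemize}
\item[(i)] We have $\dim Y\ge2$, and the Hessian of $g$ at $z$ has corank at most two.
\item[(ii)] The point $z$ is nonreal, each component of $Z$ through $z$ is a curve at whose general real points the Hessian has corank one, and $Z$ has multiplicity at most two at $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $N=\dim Y$. General real linear functions $x_1,\dots,x_N$ are \'etale coordinates at $z$ for which $\mathcal H=(\partial_i\partial_jg)_{i,j\le N-2}$ is invertible over $A$. Put $y_i=\partial_ig\in I$ for $i\le N-2$. The ring $B=A/(y)$ is regular of dimension two and is formally \'etale over $\mR[x_{N-1},x_N]$. So there is a section $\iota:B\to\widehat A$ over $\mR[x_{N-1},x_N]$, where $\widehat A$ is the $(y)$-adic completion, and $\partial_i\circ\iota=0$ for $i\le N-2$.

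Let $b$ be the class of $g$ in $B$, and write $g-\iota(b)=\sum a_iy_i$. Differentiation gives $\mathcal Ha\equiv0$ modulo $(y)$. Hence $g=\iota(b)+y^TMy$ with $M$ symmetric, and differentiating twice gives $M\equiv\frac12\mathcal H^{-1}$ modulo $(y)$. The element $b$ is an SOS by Theorem \ref{sch}(iii). Since $\mathcal H$ is invertible and is positive semidefinite at the real zeros of $g$, the matrix $M$ is totally positive over each $A/I^k$. Apply Lemma \ref{totpos} and Theorem \ref{sch}(iv).

(ii) The embedding dimension of a reduced curve is at most its multiplicity. So $Z$ lies on a smooth surface near $z$, and $I$ is generated by a regular sequence $y_1,\dots,y_{N-1}$. The module $I/I^2$ is free over the reduced ring $A/I$. The class of $g$ in it vanishes generically, because $dg=0$ on $Z$. Thus $g=y^TMy$ with $M$ symmetric, and $M$ is positive definite at the general real points of each component. Since $z$ is nonreal, the real spectrum of $A/I$ consists of the orderings of the function fields of these components. Hence $M$ is totally positive over each $A/I^k$, and we conclude as before.
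\end{proof}

For matrices on $\mS^2$, we follow the scalar arguments of \cite{CDLR,Sch01}.

\begin{lemma}\label{matrix}
A polynomial matrix $M$ that is positive semidefinite on $\mS^2$ is an SOS over the local ring $B$ of each real or nonreal point of this sphere.
\end{lemma}

\begin{proof}
Let $F$ be the fraction field of $B$, and let $m$ be the size of $M$. The matrix defines a nondegenerate form $\langle\cdot,\cdot\rangle$ on $F^m/\ker M$. Consider the $B$-submodules that contain the image of $B^m$ and on which the form takes values in $B$. They all lie in the dual lattice of that image, so there is a maximal one, $L$. By maximality, $L$ is the intersection of its localizations at primes of height one. Thus $L$ is reflexive, and hence free. Its Gram matrix $M'$ is psd, and $M=G^TM'G$ for a matrix $G$ over $B$.

Suppose a prime element $\pi$ with formally real residue field divides $\det M'$. Then $\langle a,L\rangle\subset\pi B$ for some $a\in L\setminus\pi L$. The element $\langle a,a\rangle$ is an SOS in $F$, so its $\pi$-adic order is even. Therefore $L+Ba/\pi$ contradicts maximality. Replacing $M$ by $M'$, we may assume that $M$ is positive definite at all points of the real spectrum not supported at the maximal ideal $\mathfrak m$. If $B/\mathfrak m=\mC$, Lemma \ref{totpos} finishes the proof.

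Let $B/\mathfrak m=\mR$ and $\mathfrak m=(x,y)$. By the \L ojasiewicz inequality, there is $k$ such that $M\succeq2\sigma\mathbf 1$ near the point, where $\sigma=\sum_{i+j=k}x^{2i}y^{2j}$. The Taylor polynomial $M_0$ of order $2k$ of $M-\sigma\mathbf 1$ is positive semidefinite near the origin. For large $c$, so is $M_0+cy^{2k+2}\mathbf 1$ on a strip $|x|\le\varepsilon$. By Theorem \ref{frs}, this matrix is an SOS over $\mR((x))[y]$. No negative power of $x$ occurs in the squares, since lowest terms cannot cancel in the trace. After truncation,
\[
M=G_1^TG_1+\sigma\mathbf 1+E,
\]
where $G_1$ has entries in $B$ and $E$ has entries in $\mathfrak m^{2k+1}$. We can write $\xi^T(\sigma\mathbf 1+E)\xi=\zeta^T(\mathbf 1+E')\zeta$, where $\zeta=(x^iy^j\xi_l)_{i+j=k,\,l}$ and $E'$ is symmetric with entries in $\mathfrak m$. The matrix $\mathbf 1+E'$ is totally positive over $B/(\det M)^2$, so $M$ is an SOS modulo $(\det M)^2$. Using the adjugate, we get $M=\Sigma+MTM$ with $\Sigma$ an SOS and $T$ symmetric.

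Put $\tau=1+\sum T_{ij}^2$ and $U=\mathbf 1+\tau M$. Both $\tau\mathbf 1+T$ and $U$ are totally positive, and $U$ is invertible. The identity
\[
UMU=\Sigma+M(\tau\mathbf 1+T)M+\tau MUM
\]
and Lemma \ref{totpos} show that $M$ is an SOS.
\end{proof}

Our counterexamples use a version of Benoist's obstruction \cite[Lemma 3.1]{Ben}. The idea of applying it at a nonreal point is also his.

\begin{lemma}\label{obstruct}
Choose holomorphic coordinates centered at $z\in Z$. Let $T$ be a linear subspace spanned by tangent vectors of curve germs contained in $Z$. If $g$ is an SOS at $z$, then $g|_T$ vanishes to order at least four at $z$.
\end{lemma}

\begin{proof}
If $g=\sum s_j^2$ in $A$, each $s_j$ vanishes on $Z$ near $z$. So $s_j|_T$ vanishes to order at least two.
\end{proof}

\section{Main result}\label{sec3}

We first treat cubics, then construct the counterexamples, and finally prove the classification. Let $f\ne0$ be a cubic form, scaled so that $f_{\min}=-1$, and put $g=1+f$. Given a global minimizer $p$, choose orthonormal coordinates $(x_0,y)\in\mR\times\mR^{n-1}$ with $p=(1,0)$. By the first order necessary condition,
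\begin{equation}\label{normal}
f=-x_0^3-\tfrac32x_0\big(\|y\|^2-Q(y)\big)+\tfrac34h_3(y)
\end{equation}
for a quadratic form $Q$ and a cubic form $h_3$. The Hessian of $g$ on the sphere at $p$ is $3Q$, so $Q\succeq0$. We call the rank of $Q$ the \emph{rank of $p$}. For $w\in\mR^{n-1}$, put
\[
\rho=\|w\|^2,\qquad h_2=2\rho-\tfrac23Q,\qquad h=h_2+h_3,\qquad \cC=\{w:Q(w)=1\}.
\]
The stereographic substitution $(x_0,y)=(\rho-1,2w)/(\rho+1)$ identifies the varieties $\{1+\rho\ne0\}$ and $X\setminus\{x_0=1\}$. It gives
\begin{equation}\label{stereo}
P:=\tfrac16(1+\rho)^3g=\tfrac13+\rho+(\rho-1)Q+h_3=\tfrac13(1-Q)^2+\tfrac12(1+Q)h_2+h_3 .
\end{equation}
The following lemma reduces the problem to the inhomogeneous cubic $h$ on the cylinder $\cC$.

\begin{lemma}\label{cyl}
Let $f$ be given by \eqref{normal} with $0\ne Q\succeq0$ and any cubic form $h_3$, and let $g=1+f$.
\begin{itemize}
\item[(i)] We have $g\ge0$ on $\mS^{n-1}$ if and only if $h\ge0$ on $\cC(\mR)$. In this case, the real zeros of $g$ other than $p$ are the real zeros of $h|_\cC$.
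\item[(ii)] Suppose $g\ge0$, and let $z\in Z$ satisfy $p^Tz\ne1$. Then $z\in\cC$, and $g$ is an SOS at $z$ if and only if $h|_\cC$ is. The Hessian rank of $g$ at $z$ is one more than that of $h|_\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $P=h$ on $\cC$. If $h\ge0$ on $\cC(\mR)$, evaluation at $\pm w/\sqrt Q$ gives $h_2\ge0$ and $\sqrt Q\,h_2\ge|h_3|$. Hence $P\ge\frac13(1-Q)^2$. This proves (i) and shows that $1-Q\in I$.

In $A/I^k$, the binomial series defines $r=Q^{1/2}$, which is itself a square, and
\begin{equation}\label{radial}
P=r^3h(w/r)+(1-r)^2\big(\tfrac12h_2+\tfrac13(1+r)^2\big).
\end{equation}
The substitution $w\mapsto w/r$ maps the local ring of $\cC$ at $z$ to $A/I^k$. If $h|_\cC$ is an SOS at $z$, then so is $P$ by Theorem \ref{sch}(iv), and so is $g$. The converse follows by restriction. Finally, \eqref{radial} also holds analytically near $z$, and its last factor equals $1+\rho(z)\ne0$ at $z$. This gives the rank.
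\end{proof}

Note that a cubic polynomial that is nonnegative on $\cC(\mR)$ has degree at most two in the variables along $\ker Q$.

\begin{prop}\label{ranktwo}
Let $f\neq 0$ be a cubic form in any number of variables. If some global minimizer has rank at most two, then $f_2=f_{\min}$.
\end{prop}

\begin{proof}
We first find $\mR$-linear maps $v:\mR^{n-1}\to\mC$ and $\xi:\mR^{n-1}\to\mC^N$ such that
\begin{equation}\label{xi}
Q=|v|^2,\qquad h_2=2\|\xi\|^2,\qquad h_3=2\re(\bar v\,\xi^T\xi).
\end{equation}
If $Q=0$, then \eqref{stereo} forces $h_3=0$, and we take $v=0$, $\xi=w$. Otherwise, by parity and homogeneity, it suffices to arrange $h=2\|\xi\|^2+2\re(\bar v\,\xi^T\xi)$ on $\cC(\mR)$.

If $Q$ has rank one, take $v$ real. On the hyperplanes $v=1$ and $v=-1$, the polynomial $h$ is a nonnegative quadratic. It equals $4\|\xi'\|^2$ and $4\|\xi''\|^2$ there, respectively, for real linear maps $\xi',\xi''$. Take $\xi=\xi'+i\xi''$.

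If $Q$ has rank two, write $w=(u,v)$, and put $v=\mu^2$ with $|\mu|=1$. The coefficients of the terms of $h$ of degrees $2,1,0$ in $u$ can be written as real binary forms in $\mu\in\mR^2$ of degrees $2,4,6$. By Theorem \ref{frs} and comparison of the degrees on the diagonal,
\[
h=\sum_j\big(a_j(\mu)^Tu+b_j(\mu)\big)^2
\]
with $a_j$ linear and $b_j$ cubic in $\mu$. On $|\mu|=1$, each expression in parentheses equals $2\re(\bar\mu\xi_j)$, where $\xi_j$ is a complex linear combination of $u$, $v$ and $\bar v$. Squaring gives the required formula.

Now evaluate $v$ and $\xi$ at $y$, and put $\zeta=-v/\sqrt3$. On $\mS^{n-1}$, the vector $V=(x_0,\zeta,\xi)$ has norm one. Define
\[
G=\Big(x_0^2+\tfrac12\|\xi\|^2-|\zeta|^2,\ \ -2x_0\zeta+\tfrac{\sqrt3}2\xi^T\xi,\ \ x_0\xi+\sqrt3\,\zeta\bar\xi\Big).
\]
By \eqref{normal} and \eqref{xi}, the real inner product of $G$ and $V$ is $-f$. Expansion gives
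\[
\|G\|^2=\|V\|^4-\tfrac34\big(\|\xi\|^4-|\xi^T\xi|^2\big)=1-3\sum_{j<l}\big(\im\xi_j\bar\xi_l\big)^2 .
\]
Therefore $2(1+f)=\|G-V\|^2+3\sum_{j<l}(\im\xi_j\bar\xi_l)^2$ on the sphere.
\end{proof}

The formula for $\|G\|^2$ is modelled on the gradient identity for Cartan's isoparametric cubics; see \cite{GT} for these cubics and their relation to sums of squares. The next lemma is the main step in six variables.

\begin{lemma}\label{mult}
Let $f$ be a cubic form in six variables, and let $z\in Z$ be a nonreal point at which the Hessian of $g$ has rank at most two. Suppose each component of $Z$ through $z$ is a curve whose general real points have rank four. Then $Z$ has multiplicity at most two at $z$.
\end{lemma}

We will use the following observation, valid for any component through a nonreal point $z$:
\begin{equation}\label{chart}
p^Tz\ne1\quad\text{for general real points $p$ of the component.}
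\end{equation}
Otherwise $\bar z^Tz=1$, since the component contains $\bar z$. Together with $z^Tz=1$, this would make $z$ real.

\begin{proof}
In this proof, a component means a component of $Z$ through $z$. Two distinct circles through $z$ and $\bar z$ lie on a common two-dimensional sphere. If both lay in $Z$, the cubic $g$ would vanish doubly on two plane sections of this sphere, and hence on all of it. So at most one component is a circle, and we may assume that some component $Z_1$ is not a circle.

\medskip
\noindent(1) \emph{A normal form.}
Apply Lemma \ref{cyl} at a general real point $p\in Z_1$. In suitable linear coordinates $(u,w')$, the cylinder is $\mR\times\mS^3$. Call the lines in the direction of $u$ vertical. Since $p$ is a smooth point of $Z$ and $Z_1$ is not a circle,
\begin{equation}\label{noline}
\text{the real zero set of $h|_\cC$ is unbounded and contains no vertical line.}
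\end{equation}
The vector $w'(z)$ is nonreal. Otherwise the real polynomial $h(\cdot,w'(z))$, of degree at most two, would have a nonreal double root and would vanish identically.

Homogenize $h$ to a cubic form $H$ on the cone $t^2=\|w'\|^2$. It is nonnegative where $t>0$. The form $t^2-\|w'\|^2$ is negative definite on the plane spanned by the real and imaginary parts of $(1,w'(z))$. We make a Lorentz transformation and add a linear form in the other variables to $u$; these changes preserve \eqref{noline}. We obtain coordinates $u,t\in\mR$, $v\in\mR^2$, $\eta\in\mC$ in which the cone is
\[
\eta\bar\eta=q,\qquad q:=t^2-|v|^2,
\]
and $z$ is the projective point whose only nonzero coordinate is $\bar\eta$. At complex points, a bar denotes conjugation of coefficients, so $\eta$ and $\bar\eta$ are independent coordinates.

Reduce $H$ modulo $\eta\bar\eta=q$. In the chart $\bar\eta=1$, the coefficients of $\bar\eta^3$, $\bar\eta^2$ and $\bar\eta$ are the constant, linear and quadratic Taylor terms at $z$. The first two vanish, and the third has rank at most one by Lemma \ref{cyl}. Thus
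\[
H=c(u,t,v)+\re(\bar\eta\,\omega^2),
\]
where $c$ is a real cubic form and $\omega$ is a complex linear form in $(u,t,v)$. Varying the argument of $\eta$ shows that
\[
H':=c-r|\omega|^2\ge0\qquad\text{whenever } r^2=q,\ t>0 .
\]
We regard $(t,v,r)$ as homogeneous coordinates on $\mS^2$, and $H'$ as a function on $\mR\times\mS^2$.

\medskip
\noindent(2) \emph{The components.}
Call a component \emph{special} if $\omega$ vanishes on it. Take a general real point $(u_1,\pi_1,\eta_1)$ of such a component, where $\pi_1$ stands for the coordinates $(t,v)$. Then $r_1:=|\eta_1|>0$, and the circle $\{(u_1,\pi_1,\eta):|\eta|=r_1\}$ consists of zeros. So the component is this circle. There is at most one special component. Indeed, two of them would give two double zeros of $c$ on a projective line in $\{\omega=0\}$. Then $c$ would vanish on that line, and $Z$ would contain infinitely many circles through $z$.

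At a general real point of any other component, we have $\omega\ne0$ and $r:=|\eta|>0$. Since $H$ is minimal there,
\begin{equation}\label{eta}
H'=0,\qquad \bar\eta=-r\,\bar\omega/\omega .
\end{equation}
So distinct nonspecial components map birationally onto distinct curves of zeros of $H'$. The unbounded component $Z_1$ is nonspecial. The ratio $\eta/\bar\eta$ is nonconstant on it, because it has modulus one at general real points and vanishes at $z$. Hence $\omega$ and $\bar\omega$ are linearly independent.

Write $c=ku^2+2Cu+E$, where $k,C,E$ are forms in $(t,v)$. If $\omega$ involves $u$, we first rotate $\eta$ and change $u$ so that $\omega=u+i\lambda$ with a real linear form $\lambda(t,v)\ne0$. In either case $H'=Ku^2+2Cu+E'$. By \eqref{noline}, the linear form $K\ge0$ is nonzero and has a zero $b\in\mS^2$, which is necessarily unique. After a further normalization, there are two cases:
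\[
\begin{array}{llll}
\text{(A)}&\omega=u+i\lambda,&K=t-r,&E'=E-r\lambda^2;\\[2pt]
\text{(B)}&\omega=\omega(t,v),&K=k=t-v_1,&E'=E-r|\omega|^2 .
\end{array}
\]
If the special component exists, then $K(\pi_1,\pm r_1)>0$. This is clear in case (B). In case (A) it says that $v(\pi_1)\ne0$. If $v(\pi_1)=0$, then $H=(t+\re\eta)u^2$ over $\pi_1$, which vanishes on the vertical line $\eta=-t$, contrary to \eqref{noline}.

The image of a nonspecial component is either the vertical line over $b$, or the graph $u=-C/K$ over a real curve in $\mS^2$. Let $\Gamma$ be the union of the latter curves in $\mS^2$. Conjugation exchanges the rulings of the complex sphere, so $\Gamma$ has a reduced real equation $\gamma=\gamma_0+r\gamma_1$, with $\gamma_0,\gamma_1$ forms in $(t,v)$. The quartic $\Delta=KE'-C^2$ is nonnegative on $\mS^2$ and vanishes on $\Gamma$. Hence $\Delta=\Phi\gamma^2$ with $\Phi\ge0$.

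\medskip
\noindent(3) \emph{If $\Gamma\ne\emptyset$, then $\deg\gamma=1$. If moreover the special component exists, then $\Gamma$ contains one of the points $(\pi_1,\pm r_1)$.}

Whenever $\Phi$ does not involve $r$, comparison of the even and odd parts in $r$ gives
\begin{align}
\text{(A)}\quad&|v|^2(\Phi\gamma_1^2-\lambda^2)=C^2+\Phi(\gamma_0+t\gamma_1)^2,\label{caseA}\\
\text{(B)}\quad&-k|\omega|^2=2\Phi\gamma_0\gamma_1,\qquad kE-C^2=\Phi(\gamma_0^2+q\gamma_1^2).\label{caseB}
\end{align}
Here \eqref{caseA} is the even part plus $t$ times the coefficient of $r$. These equations exclude $\Phi=0$. Thus $\Delta\neq0$ and $\deg\gamma\le2$.

Suppose $\deg\gamma=2$, so that $\Phi$ is a positive constant. In case (A), we get $\Phi\gamma_1^2\ge\lambda^2$ on $\mR^3$, so $\gamma_1$ is a multiple of $\lambda$. Then \eqref{caseA} shows that $\lambda$ divides $C$ and $\gamma_0$. So $\Gamma$ contains the curve $\lambda=0$, over which $u=0$ and $\omega=0$. This contradicts the definition of $\Gamma$. In case (B), the form $|\omega|^2$ is irreducible over $\mR$. Hence $\gamma_1$ and $\gamma_0$ are nonzero multiples of $k$ and $|\omega|^2$, respectively. The second equation in \eqref{caseB} forces $\omega=0$ on the real plane $k=0$, contrary to the independence of $\omega$ and $\bar\omega$.

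Now let $\deg\gamma=1$, and suppose that the special component exists and $\gamma(\pi_1,\pm r_1)\ne0$. Then the quadratic $\Phi=\Phi_0+r\Phi_1$ vanishes at both points $(\pi_1,\pm r_1)$. Near $\pi_1$ we have $\Phi_0\ge\sqrt q\,|\Phi_1|$, with $\Phi_0(\pi_1)=0$. So the linear form $\Phi_1$ is zero, and $\Phi=\ell\bar\ell$ for a complex linear form $\ell(t,v)\ne0$ vanishing at $\pi_1$.

In case (A), we get $|v|^2\lambda^2=-C^2$ on the complex projective line $\ell=0$. If this line is not real, its only real point is $\pi_1$. It then misses the point $v=0$, so $|v|^2$ is not a square on it, while $\lambda$ is not identically zero on it. This is impossible. If the line is real, then $\lambda$, $C$ and $\Delta$ vanish on it, and hence so does $E$. Then $c$ vanishes on $\{u=\lambda=0\}$, and $Z$ again contains infinitely many circles through $z$.

In case (B), the forms $\Phi$ and $\gamma_0$ are nonzero multiples of $|\omega|^2$ and $k$, respectively, and $\gamma_1$ is a nonzero constant. On $k=0$ we get $C^2=\Phi\gamma_1^2v_2^2$, so $|\omega|^2$ has a real projective zero there. But its only such zero is $\pi_1$, where $k>0$. This proves (3).

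\medskip
\noindent(4) \emph{The multiplicity.}
Let $\epsilon_1\in\{0,1\}$ be the number of special components. Let $\epsilon_2\in\{0,1\}$ be the number of components mapping to the vertical line over $b$. The coordinates $t,v_1,v_2$ have no common zero on the complex sphere, and $t/\bar\eta$, $v_1/\bar\eta$, $v_2/\bar\eta$ vanish at $z$. So the multiplicity of a nonspecial component at $z$ is at most the number of poles, counted with order, of the expression for $\bar\eta$ in \eqref{eta}. On the vertical line there is at most one pole. The special component is smooth. It remains to show that, if $\Gamma\neq\emptyset$, the component over $\Gamma$ gives at most $2-\epsilon_1-\epsilon_2$ poles.

Parametrize the conic $\Gamma$ by real binary quadratic forms $t,v_1,v_2,r$. Since $C^2=KE'$ on $\Gamma$, the quotient $u=-C/K$ has at most one pole, which is simple and lies at $b$. If $\epsilon_2=1$, then $E'(b)=0$ and there is no pole. Let $\tau$ be a real linear form vanishing at the pole, or $\tau=1$ if there is none. Then $\Omega=\tau\omega$ is a nonzero binary form of degree at most $3-\epsilon_2$, and
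\[
\bar\eta=-r\,\bar\Omega/\Omega .
\]

We claim that $\Omega$ and $r$ have a common root. Let $a$ be a root of $r$. If $a$ is the pole of $u$, then $r(b)=0$, so we are in case (B) and $\Omega(a)=0$. Otherwise $a$ gives a critical point of $H'$ on $r^2=q$, because all real points of the graph are critical. The vector $\partial/\partial r$ is tangent there, so $\omega\bar\omega=0$ at $a$. Thus $\Omega$ vanishes at $a$ or at $\bar a$, and both are roots of $r$.

If $\epsilon_1=1$, then by (3) the conic contains one of the points $(\pi_1,\pm r_1)$. Since $K>0$ there, we have $u=u_1$ and $\omega=0$ at that point. This gives a common real root of $\Omega$ and $\bar\Omega$ which is not a root of $r$. Hence the number of poles is at most $\deg\Omega-1-\epsilon_1\le2-\epsilon_1-\epsilon_2$.
\end{proof}

\begin{prop}\label{six}
Lasserre's hierarchy has finite convergence for every cubic form in six variables.
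\end{prop}

\begin{proof}
By Proposition \ref{ranktwo}, we may assume that every global minimizer has rank at least three. By Theorem \ref{sch}(i) and (ii), it suffices to show that $g$ is an SOS at each $z\in Z$. Since $\dim X=5$, Lemma \ref{local}(i) applies if the Hessian at $z$ has rank at least three. So assume that its rank is at most two. Then $z$ is nonreal, and every component through $z$ has positive dimension.

Suppose the general real points of one such component have rank three. By \eqref{chart}, we can apply Lemma \ref{cyl}(ii) at one of them. The cylinder is $\mR^2\times\mS^2$, and $h$ is quadratic in $u\in\mR^2$. Thus $h=(u,1)^TM(u,1)$ for a polynomial matrix $M$ that is positive semidefinite on $\mS^2$. By Lemmas \ref{matrix} and \ref{cyl}, $g$ is an SOS at $z$.

Otherwise the general real points of every component through $z$ have rank at least four. Tangent vectors to a component at its smooth points lie in the kernel of the Hessian. So these components are curves and the rank is four. Lemmas \ref{mult} and \ref{local}(ii) now apply.
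\end{proof}

With one more variable, a nonreal triple point does occur.

\begin{prop}\label{seven}
There is a cubic form in seven variables for which Lasserre's hierarchy does not have finite convergence.
\end{prop}

\begin{proof}
For $\alpha,\beta\in\mC$, define
\begin{gather*}
R=\alpha^2+\beta^2,\qquad S=|\alpha|^2+|\beta|^2,\qquad V=|\alpha-\bar\beta|^2,\qquad W=S+V,\\
\delta=\big(\sqrt2\,V,\ 2\im\alpha\beta,\ 2\im\alpha\bar\beta\big),\qquad
\nu=\big(-4\sqrt2\re(\alpha-\beta),\ 4\im(\alpha-\beta),\ \im(\alpha+\beta)\big).
\end{gather*}
We have $S^2=|R|^2+4(\im\alpha\bar\beta)^2$ and $2SV=V^2+4(\im\alpha\beta)^2+(|\alpha|^2-|\beta|^2)^2$. Hence
\begin{equation}\label{hopf}
W^2=|R|^2+\|\delta\|^2+(|\alpha|^2-|\beta|^2)^2 .
\end{equation}
By the Cauchy--Schwarz inequality, the cubic form
\[
H=sW-\re(\bar\eta R)-\nu^T\delta\qquad(s\in\mR,\ \eta\in\mC)
\]
is nonnegative on the cone $s^2=|\eta|^2+\|\nu\|^2$, $s\ge0$. Put $s=(5t-3v_1)/4$ and $\eta=(5v_1-3t)/4+iv_2$. With $w=(v_1,v_2,\alpha,\beta)\in\mR^6$, the cone becomes $t^2=Q(w)$, and $H=th_2+h_3$, where
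\[
Q=v_1^2+v_2^2+\|\nu\|^2,\quad h_2=\tfrac14(5W+3\re R),\quad
h_3=-\tfrac14v_1(3W+5\re R)-v_2\im R-\nu^T\delta .
\]
Since $h_2\ge W/2\ge S/2$, the form $\rho=\frac12h_2+\frac13Q$ is positive definite. We take it as the squared Euclidean norm on $\mR^6$, and define $f$ on $\mR\times\mR^6$ by \eqref{normal}. By Lemma \ref{cyl}(i), $f_{\min}=-1$.

We exhibit two curves of zeros of $H$ on the projectivized cone. The first is the circle $\alpha=\beta=0$. The second is
\[
|\alpha|=1,\qquad \beta=\frac{2\alpha+1}{\alpha+2},\qquad \eta=R,\qquad s=W .
\]
Here $|\beta|=1$, $\alpha\beta=1+2(\alpha-\beta)$ and $2\alpha\bar\beta=2+\alpha-\bar\beta$. It follows that $\nu=\delta$. By \eqref{hopf}, this curve lies on the cone and $H$ vanishes on it. Its complexification satisfies
\[
\bar\alpha=\alpha^{-1},\quad\bar\beta=\beta^{-1},\quad \eta=\alpha^2+\beta^2,\quad\bar\eta=\alpha^{-2}+\beta^{-2},\quad s=4-\alpha\beta-(\alpha\beta)^{-1}.
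\]

Let $z$ be the projective point whose only nonzero coordinate is $\bar\eta$. We have $t(z)\ne0$, so $z\in\cC$. There $\rho=1/3$, so $z$ is also a point of $X$. In the chart $\bar\eta=1$, local coordinates are $s,\alpha,\beta,\bar\alpha,\bar\beta$, and $\eta=s^2-\nu^T\nu$. The circle passes through $z$. The second curve passes through $z$ twice, as $\alpha\to0$ and as $\beta\to0$. The three tangent vectors lie in $T=\{\alpha=\beta=0\}$, and their coordinates $(s,\bar\alpha,\bar\beta)$ are
\[
(1,0,0),\qquad(-2,1,0),\qquad(2,0,1).
\]
So they span $T$. On $T$ we have $R=0$ and $W=-\bar\alpha\bar\beta$. Thus the coefficient of $s\bar\alpha\bar\beta$ in $H|_T$ is $-1$, and $h=H/t^3$ does not vanish to order four on $T$. By Lemmas \ref{obstruct} and \ref{cyl}(ii), $1+f$ is not an SOS at $z$.
\end{proof}

\begin{prop}\label{quintic}
There is a quintic form in four variables for which Lasserre's hierarchy does not have finite convergence. Its global minimizers form three disjoint circles, and its Hessian on $\mS^3$ has rank two at each of their real points.
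\end{prop}

\begin{proof}
Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of $a\in\mR^3$, and consider the odd polynomial
\[
F=\tfrac18\big(5e_1-10e_3-e_1e_2^2+4e_1^2e_3-2e_2e_3\big).
\]
Substitution gives $8F(s,s,t)=10s-2s^5+5t(1-s^2)^2$. The coefficient of $\tau^2$ in $8F(1+\tau,1-\tau,t)$ is $4(1-t)(t^2+3t+1)$. By symmetry, it follows that
\begin{equation}\label{line}
1-F(1+\sigma+\tau,1+\sigma-\tau,t)\equiv\tfrac12(1-t)\big(5\sigma^2-(t^2+3t+1)\tau^2\big)\pmod{(\sigma,\tau)^3}.
\end{equation}
So $1-F$ vanishes doubly on the three lines through $(1,1,1)$ parallel to the coordinate axes. The quadratic form in \eqref{line} is positive definite for $t$ near $-2$.

Parametrize the disc $D=\{e_1=0,\ \|a\|^2\le10\}$ by $a_j=2\varrho\cos(\phi+2\pi j/3)$ with $0\le\varrho\le\sqrt{5/3}$. Then
\[
F=-\tfrac12\varrho^3(5-3\varrho^2)\cos3\phi\le1
\]
on $D$, with equality only at the three permutations of $(1,1,-2)$. By \eqref{line} and compactness, $F\le1$ on a neighborhood of $D$ in $\mR^3$. We can choose this neighborhood so that equality holds only on the three lines, where the transversal Hessian is definite.

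Let $b_1,b_2$ be an orthonormal basis of the plane $e_1=0$, and put
\[
L(x)=\sqrt{10}\,(x_1b_1+x_2b_2)+\varepsilon x_3(1,1,1),\qquad x\in\mR^4 .
\]
For small $\varepsilon\in(0,1)$, the solid ellipsoid $L(\mS^3)$ lies in that neighborhood. Multiplying the homogeneous parts of $-F\circ L$ by powers of $\|x\|^2$ gives a quintic form $f$ that equals $-F\circ L$ on $\mS^3$. The three lines meet the interior of the ellipsoid. So $f_{\min}=-1$, and the minimizers form three disjoint circles with the stated Hessian rank.

The complexified circles all pass through $z=(0,0,\varepsilon^{-1},i\sqrt{\varepsilon^{-2}-1})$. The map $L$ gives local coordinates at $z$, with $L(z)=(1,1,1)$, in which the circles are the three lines. Their tangent vectors span $\mC^3$. By \eqref{line}, the Taylor series of $1+f$ at $z$ contains the cubic term $\frac52(1-t)\sigma^2$. By Lemma \ref{obstruct}, $1+f$ is not an SOS at $z$.
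\end{proof}

We can now prove the classification.

\begin{thm}\label{main}
Lasserre's hierarchy for \eqref{pop} has finite convergence for every form of degree $d$ in $n$ variables if and only if $n\le3$, or $d\le2$, or $(n,d)$ is one of $(4,3)$, $(5,3)$, $(6,3)$, $(4,4)$.
\end{thm}

\begin{proof}
A counterexample $f$ for $(n,d)$ gives the counterexample $\|x\|^2f$ for $(n,d+2)$. It also gives one for $(n+1,d)$. Indeed, we may assume $f_{\min}\le0$, by subtracting $f_{\min}\|x\|^d$ when $d$ is even. Then $f$ has the same minimum on $\mS^n$, and an SOS representation on $\mS^n$ restricts to one on $\mS^{n-1}$.

For sufficiency, the case $d=2$ is the spectral theorem, and the case $d=1$ follows from $2(1+a^Tx)=\|x+a\|^2$ for unit vectors $a,x$. The case $n=3$ follows from Theorem \ref{sch}(i) and (iii), and the case $(6,3)$ is Proposition \ref{six}. Smaller values of $n$ follow from the first paragraph. For $(4,4)$, the quartic form $G=f-f_{\min}\|x\|^4$ is nonnegative. At each point of $X(\mC)$ some $x_j$ is nonzero, and $G=x_j^4G(x/x_j)$ is an SOS at that point by Theorem \ref{ben}. Theorem \ref{sch}(i) applies.

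For necessity, it suffices to give counterexamples for $(7,3)$, $(4,5)$, $(5,4)$ and $(4,6)$. The first two are Propositions \ref{seven} and \ref{quintic}. For the other two we use the classical argument of Straus (see the introduction of \cite{Ben}). By \cite{Hilbert}, there is a nonnegative form $f(x_1,\dots,x_{n-1})$ of degree $d$ that is not an SOS, and then $f_{\min}=0$. The variables $x_1,\dots,x_{n-1}$ are local coordinates at $(0,\dots,0,1)$. If $f$ were an SOS on the sphere, the lowest Taylor terms at this point would express it as an SOS of forms, a contradiction.
\end{proof}

The spectral norm of a real symmetric tensor of order three is $-f_{\min}$ for the associated cubic form $f$. This gives the following consequence.

\begin{corollary}
Lasserre's hierarchy computes the spectral norm of every real symmetric $n\times n\times n$ tensor in finitely many steps if and only if $n\le6$.
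\end{corollary}

We end with two remarks. In the cases \eqref{list}, the order at which the hierarchy becomes exact may depend on $f$, and we do not claim a uniform bound. Also, Proposition \ref{quintic} shows that the SOSC used in \cite{Nie,Huang} cannot be replaced by positivity of the Hessian in the directions normal to a smooth manifold of minimizers, already for forms on $\mS^3$.

\end{document}
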